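# Identifying Hidden Tree Sparsity in Convex Programs from Few KKT Solves

Claude

*Autonomous unpublished manuscript*

**Abstract.** KKT systems of multistage convex programs can be solved with linear complexity once the scenario tree, the states, and the classification of constraints are known. We show that none of these has to be known in advance. Consider a linearly constrained convex program in $n$ variables whose objective is quadratic plus block-separable. Suppose that it admits a tree-sparse formulation with local dimensions and number of global constraints at most $k$. Its coupling data are accessible only through a sufficiently accurate black-box solver for one KKT matrix. A randomized polynomial-time algorithm calls this solver $k\,\mathrm{polylog}(n/\varepsilon)$ times and returns an $\varepsilon$-accurate multistage formulation of local dimension $k\,\mathrm{polylog}(n/\varepsilon)$. The number of calls is optimal up to the polylogarithmic factor. The same method recovers a hierarchically semiseparable matrix from matrix-vector products when neither its ordering nor its cluster tree is known.

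*Mathematics Subject Classification.* 90C15, 90C51, 65F55.

*Key words and phrases.* Multistage convex programs, hidden KKT sparsity, structure detection.

## 1. Introduction

Large planning models are often tractable because their variables interact through a few quantities, such as the states handed from one period to the next. In a multistage stochastic program these interactions follow a scenario tree. The structure is easily lost from sight. Eliminating states or recombining equations produces dense matrices, and a model embedded in a larger code may expose no matrices at all. Our subject is how to get the structure back.

Steinbach [23] showed that the KKT systems of an interior point method on a tree $V$ can be factored in $O(\hat l^3|V|)$ operations, where $\hat l$ bounds the local dimensions and the number of global constraints. He stresses that the structure should be analyzed before the iteration starts, and he names an automatic tool for this analysis as a long-term goal. His discussion concerns the blocks on a given tree. We ask for a tool that also finds the tree and the states.

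Familiar detection methods inspect the zero pattern [10, 22]. The best tree for a pattern can be approximated in polynomial time [9], and small treewidth leads to nearly linear algorithms for linear programs [8]. The pattern, however, depends on the formulation. Invariant measures such as branch-width are defined by ranks, and the algorithms for them in [4, 16, 21] take time at least exponential in the parameter. For general symmetric submodular functions, polynomially many evaluations do not even give a polylogarithmic approximation of a balanced cut [24].

A second line of work recovers hierarchical low-rank matrices from few matrix-vector products [1, 6, 14, 18, 19]. It is the closest to ours, but these methods take the ordering of the indices and the cluster tree as input. In [25] a tree is chosen heuristically from matrix entries. We know of no published polynomial-time method that provably needs few products when the tree is unknown.

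This paper gives such a method. If a convex program has a tree-sparse formulation of size $k$, then $k\,\mathrm{polylog}(n/\varepsilon)$ accurate solves with a single KKT matrix suffice to construct an $\varepsilon$-accurate formulation of size $k\,\mathrm{polylog}(n/\varepsilon)$. In general $\Omega(k)$ solves are necessary. The result is approximate, and the construction takes polynomial rather than linear time. It is performed once, and all later factorizations have linear complexity.

There are two main ingredients. Squared entries of an inverse matrix, integrated over a family of barrier scalings, give a graph that can stand in for ranks. This yields a good tree for any matrix that is already known. We then grow samples of rows and columns alternately, using the tree of one sample to predict a larger one up to a sparse error.

Several tools are borrowed. The splitting recursion follows Oum and Seymour [21]. Metric relaxations and their rounding come from [3, 17, 20], and line embeddings were applied to submodular capacities in [5]. The sampling and reweighting arguments follow Clarkson [7] and Gärtner and Welzl [12]. Nested projections are standard for hierarchical matrices [2], and our choice of states has a counterpart in multiscale realization theory [15].

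Sect. 2 defines the problem class and states the main result. Sect. 3 constructs trees for known matrices, and Sect. 4 identifies an unknown matrix. Sect. 5 builds the multistage formulation, and Sect. 6 concludes.

## 2. Problem class

### 2.1. Convex programs and their KKT systems

Let $x\in\mathbf R^n$, $n\ge2$, consist of given blocks $x_\nu$. We consider

$$\min_x\ q(x)+\sum_\nu\varphi_\nu(x_\nu)\quad\text{s.t.}\quad x\in[b_l,b_u],\qquad q(x):=\begin{cases}\tfrac12x^*Hx,&Ax=0,\\+\infty,&\text{otherwise},\end{cases}\tag{1}$$

with $H\ge0$ and smooth convex $\varphi_\nu$. Range constraints are covered by bounded slacks, and inhomogeneous equations by a shift. All coupling between blocks is contained in $q$. At a feasible iterate, an interior point method solves

$$\begin{bmatrix}H+\Phi&A^*\\A&\end{bmatrix}\begin{bmatrix}x\\z\end{bmatrix}=\begin{bmatrix}r\\0\end{bmatrix},\tag{2}$$

where the block-diagonal matrix $\Phi$ changes in every iteration.

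For $\Phi=I$ write $x=Rr$, and call $R$ the *resolvent* of $q$. Thus $Rv$ minimizes $q(x)+\frac12|x|^2-v^*x$, and $x=Rv$ is equivalent to $v-x\in\partial q(x)$. The matrix $R$ is symmetric with $0\le R\le I$. It does not depend on how $H$ and $A$ represent $q$.

**Notational convention.** We write $|\cdot|$ for the Euclidean norm or a cardinality, $\|\cdot\|$ for the spectral norm, $\bar U$ for the complement of $U$, and $\log=\log_2$. Running times count bit operations on rational data.

One resolvent controls all the systems (2).

**Lemma 1.** *Let $\theta^{-1}I\le\Phi\le\theta I$. If $x,\tilde x$ solve (2) for $q,\tilde q$, then $|x-\tilde x|\le9\theta^2\|R-\tilde R\|\,|r|$.*

*Proof.* Put $N=I+(\Phi-I)R$. If $Nv=r$ and $x=Rv$, then $v-x=r-\Phi x$, so $x$ solves (2). Since $R^2\le R$, we have $x^*(v-x)\ge0$, that is, $x^*\Phi x\le x^*r$. Hence $|x|$ and $|\Phi x|$ are at most $\theta|r|$, and $|v|\le3\theta|r|$. This proves $\|N^{-1}\|\le3\theta$. Finally, $RN^{-1}=N^{-*}R$ gives

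$$RN^{-1}-\tilde R\tilde N^{-1}=N^{-*}(R-\tilde R)\tilde N^{-1}.\qquad\square$$

### 2.2. Tree-sparse forms

Take a rooted tree $V$ with parent map $\pi$ and a vector $y_j\in\mathbf R^{n_j}$ in each node. Each block $x_\nu$ is a subvector of exactly one $y_j$, and the other components are auxiliary. A *tree-sparse form* of $q$ is a representation

$$q(x)=\min\Big\{\sum_{j\in V}\tfrac12y_j^*H_jy_j:\ G_jy_{\pi(j)}=P_jy_j,\ \ F_j^xy_j=0,\ \ \sum_{j\in V}F_jy_j=0\Big\}.\tag{3}$$

Here $H_j\ge0$, the minimum is over the auxiliary components, and there are $m$ global equations. These are the dynamic, local, and global constraints of [23], with node probabilities absorbed into the data. The *size* of the form is the largest of $m$ and the $n_j$. We denote the least size of any form of $q$ by $\tau(q)$.

For example, $q(x)=\frac12\sum_t(x_1+\dots+x_t)^2$ has a completely dense Hessian, yet $\tau(q)\le2$.

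**Regularity conditions.** We call a form *regular* if

- it has no local or global constraints;
- every $P_j$ has full row rank;
- the auxiliary components of $y_j$ vanish whenever $G_cy_j=0$ for all children $c$ of $j$.

The recursion of [23] then solves (2) for every block-diagonal $\Phi>0$. Conditions (A1.1)–(A1.3) of that paper hold, and so does (A2\*) if each original variable has a finite bound.

**Hierarchies.** A *hierarchy* on a finite set is a rooted binary tree of subsets, called *clusters*. The root is the whole set, the leaves are the singletons, and each non-singleton cluster is the disjoint union of its two children. A matrix $M$ has *rank $k$ on the hierarchy* if $M_{U\bar U}$ and $M_{\bar UU}$ have rank at most $k$ for all clusters $U$. Up to a permutation, this is hierarchical semiseparability.

**Lemma 2.** *If $\tau(q)\le k$, then $R$ has rank $2k$ on some hierarchy on the blocks.*

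*Proof.* In each node $i$ of a form of size at most $k$, combine its own blocks and the block sets of its child subtrees in any binary fashion. Each resulting cluster $U$ consists of some blocks of a node $i$ and all blocks of some of its child subtrees. Let $V'$ be the set of nodes other than $i$ that lie outside these subtrees.

For $v$ supported on $U$, minimize $\sum_j\frac12y_j^*H_jy_j+\frac12|x|^2-v^*x$ under the constraints in (3). The minimizer of least norm is linear in $v$, and its $x$-part is $Rv$. Suppose that it satisfies $y_i=0$ and $\sum_{j\in V'}F_jy_j=0$. Setting $y_j=0$ on $V'$ then preserves feasibility, and it lowers the objective unless $x$ vanishes there. Thus $n_i+m$ linear conditions on $v$ imply $(Rv)_{\bar U}=0$. $\square$

We will need to coarsen hierarchies. Given a family of *marked* clusters, the *cell* of a marked cluster is what remains after removing its marked proper subclusters.

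**Lemma 3.** *Let the elements have masses in $[0,w]$ with sum $a$. One can mark at most $2a/w+1$ clusters, including the root, so that each cell has mass below $2w$ and each marked cluster has at most two maximal marked proper subclusters.*

*Proof.* Proceed from the leaves to the root. Mark a cluster if its mass outside marked subclusters is at least $w$, or if both children contain a marked cluster, or if it is the root. By induction every cluster contains at most one maximal marked cluster, and the last two claims follow. The first rule applies at most $a/w$ times. It accounts for all non-root leaves of the marked tree, so the second rule applies at most $a/w$ times as well. $\square$

### 2.3. Main result

**Theorem 1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. Given the blocks, an integer $k\ge1$, and $\varepsilon\in(0,\frac12)$, put*

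$$\delta=\varepsilon^4n^{-C\log n},\qquad L=\log(1/\delta)=O(\log^2n+\log(1/\varepsilon)).$$

*Assume that*

*(H1) some $q^\circ$ with $\tau(q^\circ)\le k$ has a resolvent with $\|R^\circ-R\|\le\delta$;*

*(H2) a solver returns, for any given $v$, a vector within $\delta|v|$ of $Rv$.*

*The algorithm calls the solver $O(kL^2\log^6n)$ times and runs in time polynomial in $n$ and $\log(1/\varepsilon)$. With probability at least $2/3$ it returns a regular tree-sparse form of a function $\tilde q$ with $\|\tilde R-R\|\le\varepsilon$. This form has size at most $\hat l=O(kL\log^2n)$ and $O(1+n/\hat l)$ nodes.*

**Discussion.** The recursion of [23] factors each KKT system of the new form in $O(n\hat l^2)$ operations. A form of size $k$ has at least $n/k$ nodes, so the corresponding bound $k^3|V|$ for it is at least $nk^2$. Not knowing the structure therefore costs only a polylogarithmic factor in this bound. By Lemma 1, the new form solves every system (2) with $\theta^{-1}I\le\Phi\le\theta I$ to accuracy $9\theta^2\varepsilon|r|$.

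The function $\tilde q$ is finite everywhere, so stiff quadratic terms enforce the equations $Ax=0$ only approximately. If $\tilde x$ solves (1) with $\tilde q$, put $\tilde g=\nabla\tilde q(\tilde x)$ and $v=\tilde x+\tilde g$. Then $x=Rv$ and $g=v-x$ satisfy $Ax=0$, $g\in\partial q(x)$, and $|x-\tilde x|=|g-\tilde g|\le\varepsilon|v|$.

The linear dependence on $k$ cannot be improved.

**Theorem 2.** *Let the blocks be scalar and let $k\le n$ be even. For every algorithm making fewer than $k/2$ exact calls, there is a $q$ with $\tau(q)\le k$ for which it achieves $\|\tilde R-R\|<\frac12$ with probability at most $\frac12$.*

*Proof.* Let $H=0$, restrict the first $k$ variables to a uniformly random subspace of dimension $k/2$, and leave the others free. Then $\tau(q)\le k$ and $R=\Pi\oplus I$ for a random orthogonal projector $\Pi$.

A call with a new direction $v\in\mathbf R^k$ almost surely reveals the invariant plane spanned by $\Pi v$ and $v-\Pi v$. By rotational invariance, the restriction of $\Pi$ to the orthogonal complement is conditionally again a uniform projector of half rank. After fewer than $k/2$ calls a nonzero subspace remains. On it, the conditional law is invariant under $\Pi\mapsto I-\Pi$. These two candidates differ by $1$ in norm, so an estimate can succeed for at most one of them. $\square$

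## 3. Tree construction for a known matrix

In this section $B$ is a given symmetric matrix of order $N$ with $\|B\|\le2$. Its indices are partitioned into a set $E$ of $p\ge2$ groups, and $\eta\in(0,\frac12]$ is a tolerance.

### 3.1. A measure of coupling

For $S\subseteq E$ define

$$f(S)=2\ln\det(I+\eta^{-2}B_{S\bar S}B_{\bar SS}),\qquad \Sigma=\begin{bmatrix}I&0\\B/\eta&I\end{bmatrix}\begin{bmatrix}I&B/\eta\\0&I\end{bmatrix}.$$

Both copies of an index in $\Sigma$ belong to the group of that index. We have $\det\Sigma=1$ and $\kappa^{-1}I\le\Sigma\le\kappa I$ with $\kappa=9/\eta^2$. A Schur complement gives $\ln\det\Sigma_{SS}=f(S)/2$. Since $f(S)=f(\bar S)$,

$$f(S)=\ln\det\Sigma_{SS}+\ln\det\Sigma_{\bar S\bar S}-\ln\det\Sigma.\tag{4}$$

Logarithms of principal minors of a positive definite matrix are submodular. Thus $f$ is nonnegative, symmetric, and submodular, and in particular subadditive.

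**Lemma 4.** *Let $Y$ be a submatrix of $B_{S\bar S}$ and let $\zeta>0$. In polynomial time one can find an orthogonal projector $\Pi$ of rank at most $f(S)/(2\ln(1+\zeta^2/\eta^2))$ such that all columns of $(I-\Pi)Y$ have norm at most $\zeta$.*

*Proof.* As long as some column has distance greater than $\zeta$ from the span of those already selected, select it. Let $\Pi$ project onto the final span, and let $G$ be the Gram matrix of the $r$ selected columns. Every elimination pivot of $G$ exceeds $\zeta^2$. By the variational characterization of Schur complements, every pivot of $I+G/\eta^2$ exceeds $1+\zeta^2/\eta^2$. Singular values do not increase on passing to a submatrix, so $(1+\zeta^2/\eta^2)^r\le e^{f(S)/2}$. $\square$

To compute with rational values, let $\xi=1/(2p^2)$. For $\emptyset\ne S\ne E$, round $f(S)$ within $\xi/2$, using the same value for $\bar S$, and add $\xi|S||\bar S|+\frac32$. Call the result $\hat f(S)$, and set $\hat f(\emptyset)=\hat f(E)=0$.

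The function $\hat f$ is symmetric and submodular. Indeed, for incomparable sets the term $\xi|S||\bar S|$ has slack at least $2\xi$ in the submodular inequality, which covers four rounding errors. Moreover,

$$f(S)+1\le\hat f(S)\le f(S)+2\qquad(\emptyset\ne S\ne E).\tag{5}$$

### 3.2. Graphs from barrier scalings

For symmetric weights $g_{\mu\nu}\ge0$ write $g[S]=\sum_{\mu\in S,\nu\notin S}g_{\mu\nu}$.

**Lemma 5.** *There is $\gamma=O(\log N\log(N/\eta))$ such that, for any ordering of $E$, one can compute in polynomial time rational weights $g$ with*

$$g[S]\ge\hat f(S)\ \text{ for all initial segments }S,\qquad g[S]\le\gamma\hat f(S)\ \text{ for all }S\subseteq E.$$

*Proof.* Number the groups $1,\dots,p$ in the given order, and let $\nu_a$ be the group of index $a$ of $\Sigma$. For $s,t\in\mathbf R$ put

$$D=\operatorname{Diag}(e^{t+s\nu_a}),\qquad Y=(\Sigma+D)^{-1},\qquad Q=D^{1/2}YD^{1/2}.$$

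Then $0\le Q\le I$. With integrals over $\mathbf R$, define

$$c_{\mu\nu}(s)=\int\sum_{a\in\mu,\,b\in\nu}Q_{ab}^2\,dt\qquad(\mu\ne\nu),$$

$$u_S=\operatorname{tr}D_S\big[Y_{SS}-(\Sigma_{SS}+D_S)^{-1}\big],\qquad I_S(s)=\int u_S\,dt.$$

(a) *All cuts of $c(s)$ are small.* The bracket in $u_S$ equals $Y_{S\bar S}(Y_{\bar S\bar S})^{-1}Y_{\bar SS}$, and $(Y_{\bar S\bar S})^{-1}\ge D_{\bar S}$. Hence $u_S\ge\sum_{a\in S,b\notin S}Q_{ab}^2$.

The sum $u_S+u_{\bar S}$ is minus the $t$-derivative of (4) with $\Sigma+D$ in place of $\Sigma$. That expression tends to $f(S)$ as $t\to-\infty$ and to $0$ as $t\to\infty$. Therefore

$$I_S(s)+I_{\bar S}(s)=f(S),\qquad c(s)[S]\le\tfrac12f(S).\tag{6}$$

(b) *Initial segments are saturated.* We have $\partial Q_{aa}/\partial\ln D_b=\delta_{ab}Q_{aa}-Q_{ab}^2$, and so

$$(\partial_s-\nu_a\partial_t)Q_{aa}=-\sum_b(\nu_b-\nu_a)Q_{ab}^2.$$

Sum over $a\in S$; the terms with $b\in S$ cancel. Subtract the same identity for the matrix $\Sigma_{SS}$, whose right-hand side sums to zero. In both cases the diagonal entries tend to $0$ and $1$ as $t\to\mp\infty$, locally uniformly in $s$. The $t$-derivatives therefore cancel on integration, and

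$$I_S(s_1)-I_S(s_2)=\int_{s_1}^{s_2}\sum_{\mu\in S,\,\nu\notin S}(\nu-\mu)c_{\mu\nu}(s)\,ds.$$

Now let $S=\{1,\dots,i\}$, $s\ge0$, and $h=t+s(i+\frac12)$. Then $D_S\le e^{h-s/2}I$ and $D_{\bar S}\ge e^{h+s/2}I$. The first inequality and $Y\le\kappa I$ give $u_S\le2N\kappa e^{h-s/2}$.

With $X=\Sigma_{SS}+D_S$, the bracket in $u_S$ also equals $X^{-1}\Sigma_{S\bar S}Y_{\bar S\bar S}\Sigma_{\bar SS}X^{-1}$. Since $X^{-1}D_SX^{-1}\le\kappa I$ and $Y\le D^{-1}$, this gives $u_S\le2N\kappa^3e^{-h-s/2}$.

Together the two bounds imply $I_S(s)\to0$ as $s\to\infty$. Symmetrically, $I_{\bar S}(s)\to0$ as $s\to-\infty$, so that $I_S(s)\to f(S)$ there by (6). Hence

$$\int\sum_{\mu\in S,\,\nu\notin S}|\nu-\mu|\,c_{\mu\nu}(s)\,ds=f(S).\tag{7}$$

(c) *Truncation.* From $Q^2\le Q$ and $(I-Q)^2\le I-Q$ we get, for $a\ne b$,

$$Q_{ab}^2\le\min(Q_{aa},1-Q_{bb})\le\kappa\min(D_a,D_b^{-1}).\tag{8}$$

The last step uses $Y\le\kappa I$ and $Y_{bb}\ge1/(\Sigma_{bb}+D_b)$. Taking $D_a\le D_b$ shows that $\int Q_{ab}^2\,dt\le2\kappa e^{-|s(\nu_a-\nu_b)|/2}$. Put $\Delta=2\ln(16N^2\kappa)$ and

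$$g^0_{\mu\nu}=|\nu-\mu|\int_{|s(\nu-\mu)|\le\Delta}c_{\mu\nu}(s)\,ds.$$

The truncation discards at most $8\kappa e^{-\Delta/2}$ per pair of indices, and at most $N^2$ pairs cross a cut. By (7), $g^0[S]\ge f(S)-\frac12$ for initial segments. For arbitrary $S$, (6) gives

$$g^0[S]\le\tfrac12f(S)\int_{-\Delta}^{\Delta}\min(p,\Delta/|s|)\,ds=\Delta(1+\ln p)f(S).$$

(d) *Computation.* The derivatives of $Q$ in $s$ and $t$ have norm $O(p)$. By (8), the range of $t$ can be cut to length $O(p\Delta)$. Riemann sums with polynomially many terms and bits therefore approximate $g^0$ by nonnegative rational weights with total error at most $\frac12$. Finally add weight $3$ to the pair $\{1,p\}$. By (5), both claims hold with $\gamma=\max(4,\Delta(1+\ln p))$. $\square$

### 3.3. Recursion

We use the following form of Bourgain's embedding [3, 20]. Put $\alpha=32(\lfloor\log p\rfloor+1)$.

**Lemma 6.** *Given a semimetric $d$ on $E$ and weights $\omega_\nu\ge0$, one can find in polynomial time numbers $z_\nu$ with $|z_\mu-z_\nu|\le d_{\mu\nu}$ and*

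$$\sum_{\mu<\nu}\omega_\mu\omega_\nu|z_\mu-z_\nu|\ge\alpha^{-1}\sum_{\mu<\nu}\omega_\mu\omega_\nu d_{\mu\nu}.$$

*Proof.* For $r=1,\dots,\lfloor\log p\rfloor+1$, sample a set $A_r$ pairwise independently at rate $2^{-r-2}$. Put $z_\nu=d(\nu,A_r)$, or $z=0$ if $A_r$ is empty.

Fix $\mu,\nu$. Let $\rho_r$ be the least radius at which both closed balls about them have at least $2^r$ points, capped at $d_{\mu\nu}/2$. If $\rho_r>\rho_{r-1}$, one open ball of radius $\rho_r$ has fewer than $2^r$ points. It is disjoint from the closed ball of radius $\rho_{r-1}$ about the other point, in which we fix $2^{r-1}$ points.

With probability at least $\frac18(1-\frac38)>\frac1{16}$, the sample contains exactly one of these points and misses the open ball. In that case $|z_\mu-z_\nu|\ge\rho_r-\rho_{r-1}$. The expectations of $|z_\mu-z_\nu|$ thus sum over $r$ to at least $d_{\mu\nu}/32$. Pairwise independent sample spaces of polynomial size exist, so we can try all outcomes for all $r$. $\square$

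**Theorem 3.** *Suppose that $\|B-B^\circ\|\le\eta/\sqrt N$, where $B^\circ$ has rank $k\ge1$ on some hierarchy on $E$. A deterministic polynomial-time algorithm finds a hierarchy whose clusters satisfy $f(U)=O(k\log^2N\log^2(N/\eta))$.*

*Proof.* Let $\beta$ be the largest value of $\hat f$ on the unknown hierarchy. For its clusters, all but $k$ singular values of $B_{U\bar U}$ are at most $\eta/\sqrt N$. Hence $\beta\le2k\ln(1+4/\eta^2)+4$. Starting from $E$, we split each current set $U$ with $|U|\ge2$ as follows.

(a) *Weights.* The function $X\mapsto\min\{\hat f(Z):X\subseteq Z\subseteq\bar U\}$ is monotone and submodular on $\bar U$. It can be evaluated by submodular minimization [13]. Let $\omega_\nu$ be its increments along any ordering of $\bar U$, and let $\omega=0$ on $U$. Then

$$\omega\ge0,\qquad\bar\omega:=\omega(E)=\hat f(U),\qquad\omega(X)\le\hat f(X)\quad(X\subseteq\bar U).$$

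Call $Z$ *sparse* if $\hat f(Z)<\min(\omega(Z),\omega(\bar Z))$. In that case

$$\hat f(U\cap Z)\le\hat f(U)+\hat f(Z)-\hat f(\bar U\cap\bar Z)\le\hat f(U)+\hat f(Z)-\omega(\bar Z)<\hat f(U).$$

The same holds for $U\cap\bar Z$. Thus $Z$ splits $U$ into two proper subsets with smaller values.

(b) *Search for a sparse set.* If $\bar\omega>0$, run the ellipsoid method on the semimetrics $d\le2$ with $\sum_{\mu<\nu}\omega_\mu\omega_\nu d_{\mu\nu}\ge\bar\omega^2/5$. At a point satisfying these constraints, compute $z$ by Lemma 6 and order $E$ by $z$. If an initial segment is sparse, stop.

Otherwise take $g$ from Lemma 5. Every initial segment $Z$ then has $g[Z]\ge\hat f(Z)\ge\omega(Z)\omega(\bar Z)/\bar\omega$. Summing over the gaps between consecutive values of $z$ gives

$$\sum_{\mu<\nu}g_{\mu\nu}d_{\mu\nu}\ge\sum_{\mu<\nu}g_{\mu\nu}|z_\mu-z_\nu|\ge\frac1{\bar\omega}\sum_{\mu<\nu}\omega_\mu\omega_\nu|z_\mu-z_\nu|\ge\frac{\bar\omega}{5\alpha}.$$

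We cut off the current point with the inequality $\sum_{\mu<\nu}g_{\mu\nu}d_{\mu\nu}\le\bar\omega/(6\alpha)$.

Suppose that $\bar\omega\ge12\alpha\gamma\beta$. Each $\omega_\nu$ is at most $\hat f(\{\nu\})\le\beta$. Descending the unknown hierarchy along heavier children, we therefore reach a cluster $S$ with $\bar\omega/3\le\omega(S)\le2\bar\omega/3$.

Take the cut semimetric of $S$ and add any number in $[1/p,2/p]$ to each distance. All points of this cube satisfy the initial constraints. They also satisfy every generated inequality, since

$$\sum_{\mu<\nu}g_{\mu\nu}d_{\mu\nu}\le g[S]+\frac1p\sum_\nu g[\{\nu\}]\le2\gamma\beta.$$

After polynomially many cuts the ellipsoid would have smaller volume than this cube [13]. Hence a sparse set is found before then.

(c) *Splitting.* If the search succeeds within that number of steps, split $U$ by the sparse set. Otherwise $\hat f(U)<12\alpha\gamma\beta$, and we split off one element, which raises the value by at most $\beta$. By induction all clusters satisfy $\hat f(U)\le(12\alpha\gamma+1)\beta$. $\square$

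## 4. Identification of an unknown matrix

Let $M\in\mathbf R^{n\times n}$, $\|M\|\le1$, have rank $k\ge1$ on an unknown hierarchy on its indices. We may ask for products $Mv$ and $M^*v$, each returned with error at most $\delta|v|$.

Treat rows and columns as separate elements. For every submatrix $M'$, the symmetric matrix $\left[\begin{smallmatrix}0&M'\\M'^*&0\end{smallmatrix}\right]$ has rank $2k$ on the hierarchy obtained by doubling each index and restricting. Theorem 3 thus applies to every accurately known submatrix.

Let the integer $K=O(k\log^2n\log^2(n/\delta))$ dominate its bound for all $\eta\ge\delta$. With large absolute constants $C_1,C_2$, put

$$T=\lceil2\log n\rceil,\quad\Lambda=1200KT,\quad s=C_1\Lambda,\qquad e_0=e_1=\delta,\quad e_t=C_2n^4e_{t-1}.$$

We assume that $e_T\le1$. If $s>n/2$, we simply read $M$ with $n$ products.

Otherwise we use the following result from compressed sensing [11, Theorems 4.25, 6.13, 9.2]. With probability at least $0.99$, a random sign matrix $\Omega$ with $O(s\log n)$ rows and $n$ columns satisfies

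$$|v-v'|\le C_3\big(\sigma_s(v)+\|\Omega(v-v')\|_\infty\big)\quad\text{whenever }\|v'\|_1\le\|v\|_1.\tag{9}$$

Here $C_3$ is absolute, and $\sigma_s(v)$ is the $\ell_1$ norm of $v$ without its $s$ largest entries in modulus. We draw $\Omega$ once.

### 4.1. One pass

A pass receives weights $w_i\ge n^{-2}$ that sum to $1$ over the rows and to $1$ over the columns. It maintains candidate sets $\mathcal C_t$, which consist of rows for even $t$ and of columns for odd $t$. They satisfy $\mathcal C_{t+2}\subseteq\mathcal C_t$. In step $t$ it draws a fresh sample $X_t\subseteq\mathcal C_t$, including each $i$ independently with probability

$$\rho_t(i)=\min(1,2^t\Lambda w_i).$$

The step estimates *block $t$*, the submatrix between $X_t$ and $\mathcal C_{t+1}$.

The sets $\mathcal C_0,\mathcal C_1,\mathcal C_2$ contain all indices. Blocks $0$ and $1$ are read with unit vectors. Steps $t=2,\dots,T$ are as follows for even $t$; for odd $t$ replace $M$ by $M^*$.

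**Cells.** Apply Theorem 3 to the symmetric embedding of the estimate of block $t-2$, with $\eta=2n^2e_{t-1}$. Apply Lemma 3 with mass $1$ on rows, mass $0$ on columns, and threshold $\Lambda$. This gives at most $2|X_{t-2}|/\Lambda+1$ cells, each with fewer than $2\Lambda$ rows.

For a column $j$ in a cell $\Gamma$, let $a_j$ be its estimate on the rows $X_{t-2}\setminus\Gamma$. Lemma 4 with $\zeta=\eta$ gives projections $b_j$ of these vectors onto a space of dimension $r_\Gamma$, with $|a_j-b_j|\le\eta$. Abort if some $r_\Gamma$ exceeds $3K$.

**Interpolation.** Say that a set $Y$ *covers* a column $j\in\Gamma$ if

$$b_j=\sum_{l\in Y\cap\Gamma}c_{lj}b_l\quad\text{with}\quad\sum_l|c_{lj}|\le r_\Gamma.$$

Let $\mathcal C_{t+1}$ consist of the columns in $\mathcal C_{t-1}$ covered by $X_{t-1}$. The others are *lost*.

For each covered $j$, linear programming gives a basic solution with at most $r_\Gamma$ nonzero coefficients. Let $z_j$ be the $j$th unit vector minus this coefficient vector. It has at most $3K+1$ nonzero entries, and $\|z_j\|_1\le2n$.

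**Correction.** Draw $X_t$. Apply $M^*$ to each row of $\Omega$, with its entries outside $X_t$ set to zero. Let $v_j$ be $Mz_j$ with its entries outside $X_t$ set to zero. The answers determine $\Omega v_j$ within $2n^2\delta$ in each component, for all $j$ at once.

Let $v'_j$ be a vector of least $\ell_1$ norm that is consistent with these data. For $i\in X_t$, estimate $M_{ij}$ from

$$M_{ij}=(v_j)_i+\sum_{l\in X_{t-1}}M_{il}c_{lj},\tag{10}$$

using $v'_j$ and block $t-1$. Round the result to a multiple of $\delta$.

**Lemma 7.** *Assume (9). If $C_1,C_2$ are large enough, then with probability at least $1-(2n)^{-10}$ the pass does not abort, uses $O(K\log^3n)$ products, and estimates every entry of block $t$ within $e_t$, for all $t\le T$.*

*Proof.* By a Chernoff bound, $|X_0|+|X_1|=O(\Lambda)$ except with negligible probability. Every later step uses $O(s\log n)$ products. This gives the count.

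Assume the error bounds before step $t$. The estimate of block $t-2$ has spectral error at most $ne_{t-2}\le\eta/\sqrt{2n}$, so Theorem 3 applies. A cell is a cluster with at most two clusters removed. Symmetry and subadditivity give $f(\Gamma)\le3K$, and hence $r_\Gamma\le3K$.

Put $\theta=6n^3e_{t-1}$ and $S(z)=\{i\in\mathcal C_{t-2}:|(Mz)_i|>\theta\}$. For a covered $j\in\Gamma$ and a row $i\in X_{t-2}\setminus\Gamma$,

$$|(Mz_j)_i|\le\|z_j\|_1(\eta+e_{t-2})\le\theta.$$

Thus $|S(z_j)\cap X_{t-2}|<2\Lambda$.

Since $z_j$ depends on $X_{t-2}$, we need a bound that holds for all $z$ with at most $h=3K+1$ nonzero entries. For a fixed support, $S(z)$ is determined by the face containing $z$ in an arrangement of at most $2n$ hyperplanes in $\mathbf R^h$. There are therefore at most $n^h(4n+1)^h$ such sets, and their family is fixed before $X_{t-2}$ is drawn.

Each has $|S\cap X_{t-2}|<\frac12\rho_{t-2}(S)$ with probability at most $\exp(-\rho_{t-2}(S)/8)$. By a union bound, with high probability all of them satisfy

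$$\rho_{t-2}(S)\le2|S\cap X_{t-2}|+O(K\log n).$$

In particular $\rho_{t-2}(S(z_j))=O(\Lambda)$.

Now $\rho_t\le4\rho_{t-2}$, $\mathcal C_t\subseteq\mathcal C_{t-2}$, and $X_t$ is drawn after the $z_j$ are fixed. A second Chernoff bound gives $|S(z_j)\cap X_t|\le s$ for all $j$. Both exceptional probabilities can be made smaller than any fixed power of $1/(2n)$ by increasing $C_1$.

It follows that $\sigma_s(v_j)\le n\theta$. By (9), $|v_j-v'_j|\le C_3(n\theta+4n^2\delta)$. The sum in (10) contributes an error of at most $ne_{t-1}$, and rounding contributes at most $\delta$. The total is at most $e_t$. $\square$

**Lemma 8.** *The expected total weight of the rows and columns lost in a pass is at most $1/200$.*

*Proof.* Steps that are not completed because of an abort count as losing nothing. The cells and vectors $b_j$ of step $t$ depend only on block $t-2$, so they are fixed before $X_{t-1}$ is drawn. Condition on the history up to that draw.

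In any set $Y$ of columns of $\Gamma$, at most $r_\Gamma$ members $j$ fail to be covered by $Y\setminus\{j\}$. Indeed, choose among the $b_l$, $l\in Y$, a basis of their span with maximum volume. By Cramer's rule it represents all the others with coefficients of modulus at most $1$.

A sampled column is never lost. For a column with $\rho_{t-1}(j)<1$, independence gives

$$w_j\Pr(j\text{ is lost})\le\frac{\Pr\big(j\in X_{t-1},\ X_{t-1}\setminus\{j\}\text{ does not cover }j\big)}{2^{t-1}\Lambda}.$$

Summing over a cell bounds its expected loss by $3K/(2^{t-1}\Lambda)$. The expected size of $X_{t-2}$ is at most $2^{t-2}\Lambda$, so the expected number of cells is at most $2^{t-1}+1\le2^t$. Each step therefore loses at most $6K/\Lambda$ in expectation, and $6KT/\Lambda=1/200$. $\square$

### 4.2. Reweighting

Since $\rho_T=1$, we have $X_T=\mathcal C_T$. A pass thus estimates every entry whose row and column are not lost. To reach all entries we repeat it with different weights.

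Start with weight $1$ on every row and column, and normalize each side before a pass. Call the pass *successful* if it loses normalized weight at most $1/10$. After a successful pass, double the weights of the lost rows and columns. Discard unsuccessful passes. Stop after $J=3\lceil\log n\rceil+1$ successful passes or $2J$ passes in all.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. Let $\|M\|\le1$, and let $M$ have rank $k\ge1$ on an unknown hierarchy. Suppose that $k$ and $\delta\le n^{-C_0\log n}$ are given, and that products with $M$ and $M^*$ are available with error at most $\delta|v|$. Then $O(k\log^2(1/\delta)\log^6n)$ products and time polynomial in $n$ and $\log(1/\delta)$ suffice to estimate all entries of $M$ within $n^{C_0\log n}\delta$, with probability at least $2/3$.*

*Proof.* The unnormalized weight of each side never exceeds $n\cdot1.1^J\le n^2$, so the normalized weights are admissible. The same bound shows that a given row or column is lost in at most

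$$\log n+J\log1.1<J/2$$

successful passes. After $J$ successful passes, every row and every column have therefore survived some pass together.

By Lemma 8 and Markov's inequality, each pass is unsuccessful with probability at most $1/20$. More than $J$ unsuccessful passes thus occur with probability at most $1/10$. The exceptions in (9) and Lemma 7 add less than $1/10$. We abort if the stated number of products would be exceeded.

The error is at most $e_T\le(C_2n^4)^T\delta\le n^{C_0\log n}\delta$. Each step consists of Theorem 3, rational linear algebra, and linear programs. Rounding keeps their input lengths polynomial. $\square$

## 5. Multistage reformulation

### 5.1. Compression

We first turn approximate ranks into exact ones.

**Lemma 9.** *Let $\hat R$ be symmetric of order $n$. Suppose that each non-root cluster $U$ of a hierarchy on the blocks has an orthogonal projector $\Pi_U$ of rank at most $w$ such that all columns of $(I-\Pi_U)\hat R_{U\bar U}$ have norm at most $\zeta$. In polynomial time one can compute a symmetric $R'$ of rank $w$ on this hierarchy with $\|R'-\hat R\|\le2n^3\zeta$.*

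*Proof.* Set $T_U=\Pi_U$ for leaves and $T_U=(T_{U'}\oplus T_{U''})\Pi_U$ for a non-root cluster with children $U',U''$. All $T_U$ are contractions. Keep the diagonal blocks of $\hat R$, and for siblings put

$$R'_{U'U''}=T_{U'}\hat R_{U'U''}T_{U''}^*.$$

For an ancestor $W$ of $U$, the rows of $T_W$ in $U$ have $T_U$ as a left factor. Hence all columns of $R'_{U\bar U}$ lie in the range of $T_U$, which proves the rank bound.

The errors $d_U=\|(I-T_U)\hat R_{U\bar U}\|$ satisfy $d_U\le d_{U'}+d_{U''}+\sqrt n\,\zeta$. By induction $d_U\le(2|U|-1)\sqrt n\,\zeta$. Each of the fewer than $n$ sibling pairs contributes at most $d_{U'}+d_{U''}\le2n^{3/2}\zeta$ to $\|R'-\hat R\|$. $\square$

### 5.2. States and node data

**Lemma 10.** *Let $0<\tilde R<I$ have rank $w$ on a given hierarchy on the blocks, and let all blocks have dimension at most $w$. Then $\tilde R$ is the resolvent of a function $\tilde q$ with a regular tree-sparse form of size at most $4w$ and at most $2n/w+1$ nodes. The form can be computed in polynomial time.**Proof.* Put $\tilde H=\tilde R^{-1}-I>0$ and $\tilde q(x)=\frac12x^*\tilde Hx$. Apply Lemma 3 with the block dimensions as masses. The marked clusters $U_j$ are the nodes, and node $j$ owns the variables in its cell.

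*States.* Let $\mathcal N_j$ be the space of all $x$ such that both $x$ and $\tilde Hx$ are supported on $U_j$. It is the image under $\tilde R$ of the null space of $\tilde R_{\bar U_jU_j}$, padded with zeros. Its codimension among vectors supported on $U_j$ is therefore at most $w$. Choose $B_j$ of full row rank with null space $\mathcal N_j$.

Let $y_j$ consist of the variables owned by $j$ and the states $B_cx_{U_c}$ of its at most two children $c$. Its dimension is at most $4w$.

*Dynamics.* The map $x_{U_j}\mapsto y_j$ is onto, and its null space $\bigoplus_c\mathcal N_c$ lies in $\mathcal N_j$. Hence $B_jx_{U_j}=P_jy_j$ for a matrix $P_j$ of full row rank. Let $G_j$ select this state from $y_{\pi(j)}$. The equations $G_jy_{\pi(j)}=P_jy_j$ determine all auxiliary components from $x$, and the regularity conditions hold.

*Objective.* The spaces $\mathcal N_c$ of different children are orthogonal in the inner product given by $\tilde H$. Let $\mathcal N'_j$ be the $\tilde H$-orthogonal complement of their sum in $\mathcal N_j$. At the root $\mathcal N_j=\mathbf R^n$, so the spaces $\mathcal N'_j$ decompose $\mathbf R^n$ orthogonally. Thus $x^*\tilde Hx$ is the sum of the squared $\tilde H$-norms of the projections of $x$ onto them.

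The $j$th term depends only on the numbers $u^*\tilde Hx$ with $u\in\mathcal N'_j$. These involve only $x_{U_j}$ and vanish on $\bigoplus_c\mathcal N_c$, so they are linear functions of $y_j$. The term therefore equals $y_j^*H_jy_j$ with $H_j\ge0$. $\square$

### 5.3. Proof of Theorem 1

Let $\delta'\in[2\delta,32\delta]$ be a power of $1/16$, and put $\eta=\delta'^{1/2}$ and $\zeta=\delta'^{1/4}$.

*Identification.* By Lemma 2, $R^\circ$ has rank $2k$ on a hierarchy on the blocks. All blocks have dimension at most $k$, so the same holds after refining to single indices. By (H1) and (H2), the solver gives products with $R^\circ$ to accuracy $\delta'$. Theorem 4 uses $O(kL^2\log^6n)$ calls. With probability at least $2/3$, and after symmetrization, it yields $\hat R$ with

$$\|\hat R-R^\circ\|\le n^{1+C_0\log n}\delta'\le\eta/\sqrt n,$$

provided that $C$ is large enough.

*Tree.* Apply Theorem 3 to $\hat R$ with the blocks as groups; a single block needs no tree. The resulting clusters satisfy $f(U)=O(kL^2\log^2n)$. Since $\ln(1+\zeta^2/\eta^2)$ is of order $L$, Lemma 4 gives projectors of rank $O(kL\log^2n)$.

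*Formulation.* Lemma 9 gives $R'$ with the same rank bound. For large $C$,

$$\|R'-R\|\le2n^3\zeta+\eta+\delta\le\varepsilon':=\varepsilon/3.$$

The matrix $\tilde R=(R'+2\varepsilon'I)/(1+4\varepsilon')$ has the same off-diagonal ranks. It satisfies $0<\tilde R<I$ and $\|\tilde R-R\|\le\varepsilon$. Lemma 10 now provides the required form. $\square$

## 6. Conclusions

The linear complexity of the tree-sparse recursion does not depend on being told the tree. Whenever a problem of the form (1) has a small tree-sparse formulation, a nearly as small approximate one can be constructed from a nearly optimal number of accurate solves with one KKT matrix.

Three limitations remain. The preprocessing time is polynomial of high degree. The powers of the logarithms are large. The solver and the hidden structure must be accurate to $O(\log^2n+\log(1/\varepsilon))$ bits, because errors are amplified in each sampling step. The main open question is whether the identification can be carried out in time nearly linear in $n$. It would then pay off even for a single optimization run.
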